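# A $2^{\Omega(\sqrt n)}$ lower bound for rewriting linear programs with two variables per constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Every polytope is the affine image of the solution set of a system with two variables per constraint. We show that the system may have to be very large even when the polytope has a short description. The $n\times n$ assignment polytope requires $2^{\Omega(\sqrt n)}$ variables, as does a polytope defined by $O(n)$ three-variable constraints. The polytope of source-to-sink paths in the complete acyclic graph on $n$ vertices requires $n^{\Theta(\log n)}$ variables. The bounds allow arbitrary real coefficients and any number of constraints. For monotone covering problems, we show that the logarithm of the best product of size and approximation factor is polynomially related to monotone circuit depth, up to terms logarithmic in the number of inputs. The proofs turn Nelson's analysis of minimally unsatisfiable two-variable systems into a communication protocol.

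## Introduction

The system $0\le x_i\le 1$, $x_1+\dots+x_n\le k$ has a constraint with $n$ variables. When it is written in the running sums $y_i=x_1+\dots+x_i$, no constraint has more than two. How far can this device be taken?

Running sums bring any linear system down to three variables per constraint, with a linear increase in size. Two variables per constraint also suffice for every polytope, if the old variables may be affine functions of the new ones. But the obvious construction uses a new variable for each vertex. The question is whether polynomially many always suffice.

This question determines the reach of the theory of two-variable constraints. Nelson [14] gave an $n^{O(\log n)}$-time satisfiability algorithm for them, intended for program verification, which represents the solution set by its two-dimensional coordinate projections. Megiddo [12] gave a strongly polynomial satisfiability algorithm. Dadush, Koh, Natura, Olver and Végh [3] did the same for an arbitrary linear objective. Such methods apply to any problem whose feasible region can be rewritten compactly with two variables per constraint.

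We show that in general this cannot be done.

- The $n\times n$ assignment polytope needs $2^{\Omega(\sqrt n)}$ variables. This remains true if minimum costs need only be approximated within a factor $2^{\sqrt n}$, or if each coordinate may be in error by $1/(32n^2)$.
- Adding one general inequality to $O(n^2)$ constraints of the forms $y\le y'$ and $0\le y\le1$ can raise the number of variables needed to $2^{\Omega(\sqrt n)}$.
- Some polytopes defined by $O(n)$ three-variable constraints with coefficients $0,\pm1$ need $2^{\Omega(\sqrt n)}$ variables.
- The path polytope of the complete acyclic graph needs $n^{\Omega(\log n)}$ variables, and $n^{O(\log n)}$ suffice.

We also characterize the covering problems that have two-variable formulations of quasi-polynomial size and quasi-polynomial approximation factor. They are exactly those whose feasible sets are recognized by monotone circuits of polylogarithmic depth.

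All the lower bounds come from one theorem. Nelson observed that a minimally unsatisfiable set of two-variable constraints consists of a few chains. Consequently, the partial sums along a minimal linear dependency involve only a few variables. One party can describe such a sum to another in a logarithmic number of bits, and the two can then search the dependency by bisection. So a small formulation gives a short communication protocol.

The method of Yannakakis [20], which led to the exponential bounds in [4, 19], counts inequalities in unrestricted formulations. It gives nothing here, because our polytopes have few facets. Exponential bounds for matchings are known for dynamic programs [9] and for uncapacitated flow formulations [5], but they do not cover two-variable systems. Hrubeš [8] and Göös, Jain and Watson [6] obtain linear formulations from protocols for the games of Karchmer and Wigderson [11]. Our theorem goes in the opposite direction. The communication lower bounds that we combine with it use known arguments, which are credited where they appear.

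One related contrast is known. The central path of a two-variable program can be followed by polynomially many segments [3], while some general programs need exponentially many [2]. This may well give a separation for the programs of [2], but their coefficients have exponentially many digits. We know of no earlier superpolynomial bound on two-variable formulations of a polytope with few facets and small coefficients.

The results have two limitations. First, they concern formulations of a feasible region, in which costs enter only through the objective. They do not exclude passing to the dual program, which is how the transportation problem acquires two variables per constraint. Second, for the bounds of the form $2^{\Omega(\sqrt n)}$ we have no matching construction. For assignments our upper bound is $2^{O(n)}$.

## 1. The Protocol

We work with a model somewhat more general than the one above. There are $N\ge2$ variables, of which $q$ are designated as *shared*. A set of variables is *admissible* if it consists of the shared variables and at most two others. A *system* is a set
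$$K=\{y\in\mathbb R^N: y_I\in C_I\text{ for every admissible }I\},$$
where each $C_I$ is an arbitrary convex set. A *formulation* is a system together with an affine map $\pi:\mathbb R^N\to\mathbb R^m$. It is a formulation *of* its image $\pi(K)$. When $q=0$ we call it a *two-variable formulation*. This case includes every conjunction of two-variable linear inequalities, strict or not.

A *term* is an affine function of the variables of one admissible set. We write $\lg$ for the binary logarithm and $z(B)$ for $\sum_{i\in B}z_i$.

**Proposition.** *Let $Y$ be a finite nonempty subset of $K$. Every affine function that is nonnegative on $K$ is a sum of at most $N^2$ terms, each nonnegative on $Y$.*

*Proof.* Replace each $C_I$ by the convex hull of the projection of $Y$ on the coordinates $I$. This gives a polytope $K'$ with $Y\subseteq K'\subseteq K$, defined by the nonnegativity of finitely many terms. By Farkas's lemma, the function is a nonnegative combination of these terms and the constant $1$. Collect the summands belonging to each admissible set. There are at most $N^2$ such sets. ∎

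Let $X\subseteq\{0,1\}^m$ be nonempty, and let $\mathcal B$ be a family of subsets of $\{1,\dots,m\}$. In the *game* $(X,\mathcal B)$, Alice holds $x\in X$ and Bob holds $B\in\mathcal B$. Bob must find an $i\in B$ with $x_i=1$. Only the bits that they exchange are counted.

Let $0<\delta\le1$ and $0\le\varepsilon\le1$. A formulation *fits* the game with *margin* $\delta$ and *error* $\varepsilon$ if $X\subseteq\pi(K)$ and every $z\in\pi(K)$ satisfies
$$z_i\ge-\varepsilon\quad(1\le i\le m),\qquad z(B)\ge\delta\quad(B\in\mathcal B).$$

Suppose such a formulation is given. The players fix a preimage $y(x)\in K$ for each $x\in X$. Let $Y$ be the set of these preimages.

Bob puts $\delta'=\delta+|B|\varepsilon$. For each $i\in B$ he applies the proposition to $(\pi_i+\varepsilon)/\delta'$ and gives the resulting terms the *label* $i$. He also applies it to $(\sum_{i\in B}\pi_i-\delta)/\delta'$, negates the resulting terms, and leaves them unlabeled. He now has $M\le(m+1)N^2$ terms with
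$$f_1+\dots+f_M=1\quad\text{identically on }\mathbb R^N. \tag{1}$$
At Alice's point $y=y(x)$, labeled terms are nonnegative and unlabeled terms are nonpositive. Call a term *wrong* if it has a label $i$ with $x_i=0$. Since $\pi(y)=x$,
$$\sum_e|f_e(y)|\le\frac{3m}{\delta},\qquad \sum_{e\text{ wrong}}f_e(y)\le\frac{m\varepsilon}{\delta}. \tag{2}$$

Bob's aim is to find a term that is positive at $y$. As an example, take the system $0\le y_1\le\dots\le y_N\le1$ and the terms $y_1,\ y_2-y_1,\ \dots,\ 1-y_N$. Each partial sum is a single variable or a constant, so Bob can bisect by asking questions of the form "is $y_j\ge 1/2$?". In general a partial sum of (1) involves many variables and cannot be described briefly. Bob therefore first breaks (1) into minimal pieces.

Consider the pointed cone of vectors $\lambda\ge0$ for which $\sum_e\lambda_ef_e$ is a constant function. By (1) and Carathéodory's theorem, the all-ones vector is a sum of at most $M$ vectors $\lambda^k$, each spanning an extreme ray. Let $c_k$ be the constant $\sum_e\lambda^k_ef_e$, so that $\sum_k c_k=1$. Call $k$ *useful* if $c_k\ge1/(2M)$. The sum $C$ of the useful $c_k$ is at least $1/2$.

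**Search Protocol.** The ordering and the list used below are supplied by lemmas 1 and 2.

1. Bob chooses a useful $k$ with probability $c_k/C$, and chooses $t$ uniformly from $(0,1/2)$.
2. He arranges the terms $\lambda^k_ef_e/c_k$ with $\lambda_e^k>0$ in the order given by lemma 1. Call them $g_1,\dots,g_r$; they keep their labels. He puts
$$v_j=g_1+\dots+g_j-\frac{j}{2r}-t,\qquad lo=0,\quad hi=r.$$
3. While $hi-lo>1$, he takes $j=\lfloor(lo+hi)/2\rfloor$ and names a function close to $v_j$ on a list agreed in advance. Alice says whether that function is nonnegative at $y$. If it is, Bob sets $hi=j$. Otherwise he sets $lo=j$.
4. Bob returns the label of $g_{hi}$.

## 2. The Proof of Correctness

**Theorem 1.** *Suppose a formulation with $N$ variables, $q$ of them shared, fits a game with margin $\delta$ and error $\varepsilon$. Then the game has a randomized protocol with at most $\lceil\lg(N+1)\rceil$ rounds. In each round Bob sends $O((q+1)\log(Nm/\delta))$ bits and Alice sends one bit. On every input the protocol fails with probability at most $4m\varepsilon/\delta$. If $\varepsilon=0$, it can be made deterministic.*

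The first lemma adapts the count in the proof of Nelson's theorem 1 [14].

**Lemma 1.** *Let $\lambda$ span an extreme ray of the cone above, and let $r$ be the size of its support. Then $r\le N+1$, and the $r$ terms $\lambda_ef_e$ can be ordered so that every partial sum depends on at most $3q+4$ variables.*

*Proof.* Up to scaling, the linear parts of the $r$ terms have only one linear dependency. A second one could be added to and subtracted from $\lambda$ in a small amount, contradicting extremality. So the linear parts span a space of dimension $r-1$. If $p$ unshared variables occur in them, then $r-1\le p+q\le N$.

Each of these $p$ variables cancels in the full sum, so it occurs in at least two terms. Together they occur at most $2r\le2p+2q+2$ times. Hence at most $2q+2$ of them occur in more than two terms. Call these variables and the shared variables *special*. There are at most $3q+2$ special variables.

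Form a multigraph whose nodes are the $r$ terms. For each occurring variable that is not special, join the two terms containing it. Every node has degree at most two, so the components are paths and cycles. List the components one after another, each in its natural order. A variable that is not special survives in a partial sum only if exactly one of its two terms has been included. This holds for at most two variables at a time. ∎

Put
$$d=3q+4,\qquad \eta=\frac1{4(N+1)},\qquad \Gamma=1+\frac{6m(m+1)N^2}{\delta}.$$
We have $\lambda^k_e\le1$ and $c_k\ge1/(2M)$. So (2) shows that $|v_j|\le\Gamma$ on all of $Y$.

The coefficients of $v_j$ may be arbitrarily large. We therefore round its values on $Y$ rather than its coefficients.

**Lemma 2.** *There is a list of at most $N^d(3\Gamma/\eta)^{d+1}$ functions on $Y$ with the following property. Every affine function of at most $d$ variables whose absolute value on $Y$ is at most $\Gamma$ differs from some member of the list by at most $\eta$ at every point of $Y$.*

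*Proof.* Fix a set of $\min(d,N)$ variables, in one of at most $N^d$ ways. The restrictions to $Y$ of affine functions of these variables form a space of dimension at most $d+1$. Give it the maximum norm. In the ball of radius $\Gamma$, take a maximal set of points at mutual distances greater than $\eta$. Every point of the ball is within $\eta$ of this set. The balls of radius $\eta/2$ about its members are disjoint, so comparing volumes shows that it has at most $(1+2\Gamma/\eta)^{d+1}$ members. ∎

*Proof of theorem 1.* The two lemmas give the number of rounds and the length of Bob's messages. It remains to bound the probability of failure.

Since $v_0=-t$ and $v_r=1/2-t$, the conditions
$$v_{lo}(y)<\eta,\qquad v_{hi}(y)\ge-\eta$$
hold initially. Step 3 preserves them.

Suppose the search ends with $hi=j$. Put $u=v_{j-1}(y)+t$, which depends on $k$ and $j$ but not on $t$. Since $2\eta\le1/(2r)$, the two conditions give
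$$u-\eta<t\le u+g_j(y)-\frac1{2r}+\eta\le u-\eta+g_j(y). \tag{3}$$
Thus $g_j(y)>0$, so $g_j$ has a label. Moreover, for a given $k$, the probability that $t$ satisfies (3) is at most $2g_j(y)$.

The probability that the search ends at a multiple of a given labeled term $f_e$ is therefore at most
$$\sum_{k\text{ useful}}\frac{c_k}{C}\cdot\frac{2\lambda^k_ef_e(y)}{c_k}\le4f_e(y).$$
Summing over the wrong terms and using (2) gives the bound $4m\varepsilon/\delta$.

If $\varepsilon=0$, every wrong term vanishes at $y$. The answer is then correct for every choice of $k$ and $t$, so Bob may fix them. ∎

We will apply the theorem to approximate formulations as well as exact ones. Say that a formulation *approximates $X$ within the factor $\rho\ge1$* if $X\subseteq\pi(K)$ and
$$c\cdot z\ \ge\ \frac1\rho\min_{x\in X}c\cdot x\qquad\text{for all }z\in\pi(K)\text{ and all }c\ge0.$$
A formulation of the convex hull of $X$ has this property with $\rho=1$.

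Take $c$ to be a unit vector or the indicator vector of $B$. It follows that such a formulation fits, with margin $1/\rho$ and error $0$, every game in which each $B$ meets the support of each $x\in X$.

## 3. The Proofs of the Lower Bounds

We begin with the assignment polytope, the convex hull of the $n\times n$ permutation matrices. It has dimension $(n-1)^2$ and is described by $n^2$ inequalities and $2n$ equations.

**Theorem 2.** *Suppose a formulation with $N$ variables, $q$ of them shared, satisfies one of the following conditions.*

*a) It approximates the set of permutation matrices within the factor $\rho$.*

*b) Its image contains the permutation matrices and lies within distance $1/(32n^2)$ of the assignment polytope in the maximum norm. In this case put $\rho=1$.*

*Then $(q+1)\lg N\,\lg(N\rho)=\Omega(n)$. In particular, if $q=0$ and $\rho\le2^{\sqrt n}$, then $N=2^{\Omega(\sqrt n)}$.*

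In the *matching game*, one player holds a permutation $\sigma$. The other holds a set $U$ of rows and a set $V$ of columns with $|U|=|V|+1$. An answer is a pair $(a,\sigma(a))$ with $a\in U$ and $\sigma(a)\notin V$. The next lemma and its proof are essentially those of Raz and Wigderson [16].

**Lemma 3.** *A randomized protocol in which a designated player finds an answer with probability at least $3/4$ on every input must use $\Omega(n)$ bits.*

*Proof.* We use the theorem that deciding whether two sets $S,T\subseteq\{1,\dots,k\}$ are disjoint requires $\Omega(k)$ bits, even with public randomness and error probability $1/3$ [10, 18].

Put $k=\lfloor(n-1)/2\rfloor$. Index both rows and columns by $0,1,1',\dots,k,k'$, with one spare index if $n$ is even. Let $\sigma$ exchange $i$ and $i'$ for each $i\in S$ and fix every other index. Let $U=T\cup\{0\}$ and $V=T$. The answers are $(0,0)$ and the pairs $(i,i')$ with $i\in S\cap T$.

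The players rename the rows and the columns by independent public random permutations. They run the protocol and test whether it returns the renamed pair $(0,0)$. If $S$ and $T$ are disjoint, it does so with probability at least $3/4$.

Suppose instead that $i\in S\cap T$. Exchanging rows $0,i$ and columns $0,i'$ preserves $\sigma$, $U$ and $V$. So the renamed pairs $(0,0)$ and $(i,i')$ are returned with equal probability, which is at most $1/2$. A constant number of repetitions therefore decides disjointness. ∎

*Proof of theorem 2.* Let $X$ be the set of permutation matrices, so that $m=n^2$. Let $\mathcal B$ consist of the sets $U\times\overline V$ with $|U|=|V|+1$. Every permutation meets each of these sets.

In case (a) the formulation fits this game with $\delta=1/\rho$ and $\varepsilon=0$. In case (b) it fits with $\delta=1/2$ and $\varepsilon=1/(32n^2)$, so that $4m\varepsilon/\delta=1/4$. In both cases $N\ge(n-1)^2$, by comparison of dimensions. Theorem 1 gives a protocol of $O((q+1)\lg N\lg(N\rho))$ bits, and lemma 3 applies. ∎

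Exchanging the two players shows that a single general constraint can be very expensive to remove.

**Corollary.** *Consider the variables $u_a,v_b,w_{ab}\in[0,1]$, for $1\le a,b\le n$, subject to*
$$u_a\le w_{ab},\qquad v_b\le w_{ab},\qquad \sum_a u_a-\sum_b v_b\ge1.$$
*Every two-variable formulation of this polytope has $2^{\Omega(\sqrt n)}$ variables.*

*Proof.* Compose the formulation with the map $z_{ab}=w_{ab}-v_b$. On the image we have $z\ge0$. For every permutation $\sigma$ we also have
$$\sum_az_{a\sigma(a)}\ge\sum_a u_a-\sum_b v_b\ge1.$$
If $|U|=|V|+1$, the image contains the indicator of $U\times\overline V$. To see this, let $u$ and $v$ be the indicators of $U$ and $V$, and let $w_{ab}=\max(u_a,v_b)$.

So the formulation fits the matching game with margin $1$ and error $0$, with Bob holding $\sigma$. Theorem 1 and lemma 3 give $\lg N\lg(Nn)=\Omega(n)$. ∎

These polytopes have about $n^2$ constraints. The same bound can be reached with $O(n)$.

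**Theorem 3.** *There are polytopes defined by $O(n)$ constraints, each with at most three variables and with coefficients $0,\pm1$, whose two-variable formulations all have $2^{\Omega(\sqrt n)}$ variables.*

We need one result about the pigeonhole principle. Let $G$ be a bipartite graph with $n+1$ pigeons, $n$ holes and edge set $E$. For $\zeta\in\{0,1\}^E$, the *violation polynomials* are

- $\prod_{e\ni v}(1-\zeta_e)$, for each pigeon $v$;
- $\zeta_e\zeta_{e'}$, for each two distinct edges at the same hole.

**Theorem** (Alekhnovich and Razborov [1]; see also [13]). *There are constants $\Delta$ and $\gamma>0$ such that, for all large $n$, some such graph of maximum degree at most $\Delta$ and without isolated vertices has the following property. On $\{0,1\}^E$, the constant $1$ is not a real linear combination of products $Ph$, where $P$ is a violation polynomial and $\deg h\le\gamma|E|$.*

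This is the linear lower bound on refutation degree for bounded-degree expanders. We convert it into a communication bound by Razborov's rank method [17], in the manner of Pitassi and Robere [15].

*Proof of theorem 3.* Fix a vector space $\Sigma$ over the two-element field whose size $b$ satisfies $b^\gamma\ge8$.

The polytope has a variable $p_{v,a}\ge0$ for each vertex $v$ and each assignment $a$ of elements of $\Sigma$ to the edges at $v$. The variables at each vertex sum to $1$, so they form a probability distribution. For each edge, the distributions at its two ends must have the same marginal on that edge. There are $O(n)$ constraints, each of bounded length. Running sums reduce them to three variables each and give an affinely isomorphic polytope.

Alice holds $\alpha\in\Sigma^E$, which determines a $0/1$ vector $(p_{v,a})$ in the polytope. Bob holds $\beta\in\Sigma^E$. Say that a value $a_e$ *selects* the edge $e$ if $\langle a_e,\beta_e\rangle=1$. Bob's set $B$ consists of the pairs $(v,a)$ in which $v$ is a pigeon and $a$ selects no edge, or $v$ is a hole and $a$ selects more than one.

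Take any point $p$ of the polytope, and count the expected number of selected edges in two ways. Counted at the pigeons, it is at least $n+1$ minus the weight of $B$ at the pigeons. Counted at the holes, it is at most $n$ plus $\Delta$ times the weight of $B$ at the holes. Hence $p(B)\ge1/\Delta$.

Put $\zeta_e=\langle\alpha_e,\beta_e\rangle$. By theorem 1, a two-variable formulation with $N$ variables gives a deterministic protocol of $c=O(\lg N\lg(Nn))$ bits in which Bob finds and announces a violation polynomial $P$ with $P(\zeta)=1$. We show that $c\ge|E|$.

By the quoted theorem and linear duality, there is a real function $D$ on $\{0,1\}^E$ that has sum $1$ and is orthogonal to all the products $Ph$. For $S\subseteq E$ let $\chi_S(\zeta)=(-1)^{\zeta(S)}$, and put $\varphi=D\chi_E$. In the basis $\{\chi_S\}$, the function $\varphi$ has a nonzero coefficient at $\chi_E$. Each function $\varphi P$ involves only sets $S$ with $|S|<(1-\gamma)|E|$.

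Regard a function of $\zeta$ as a matrix with rows $\alpha$ and columns $\beta$. The matrix of $\chi_S$ is a tensor product. It has a nonsingular $b\times b$ Hadamard matrix for each $e\in S$, and the all-ones matrix $J$ for each $e\notin S$. Its rank is $b^{|S|}$, so
$$\operatorname{rank}(\varphi P)\le2^{|E|}b^{(1-\gamma)|E|}.$$
Multiplying by $(I-J/b)^{\otimes E}$ annihilates every $\chi_S$ except $\chi_E$, so
$$\operatorname{rank}\varphi\ge(b-1)^{|E|}\ge(b/2)^{|E|}.$$

The protocol partitions the matrix of $\varphi$ into at most $2^c$ rectangles. On each rectangle $\varphi$ agrees with some $\varphi P$. Thus $2^c\ge(b^\gamma/4)^{|E|}\ge2^{|E|}$. Since $|E|>n$, we obtain $\lg N\lg(Nn)=\Omega(n)$. ∎

So far we have used only the total length of the protocol. The bound for paths also uses the fact that Alice sends one bit per round. Let $X_n$ be the set of incidence vectors of paths from $1$ to $n$ in the directed graph with an edge $(i,j)$ for each $1\le i<j\le n$.

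**Theorem 4.** *Suppose a formulation with $N$ variables, at most $n^{1/12}$ of them shared, approximates $X_n$ within a factor $2^{n^{1/12}}$. Then $N=n^{\Omega(\log n)}$.*

Let $w$ be large, and let $L$ be the largest power of two not exceeding $w^{1/10}$. The *path game* is played on $L$ layers of $w$ vertices each, placed between a source and a sink. Alice holds a path, which passes through one vertex of each layer. Bob holds a coloring of the vertices by $0$ and $1$, with the source colored $0$ and the sink colored $1$. He must find an edge of the path that leads from color $0$ to color $1$.

The next lemma is a form of the argument of Karchmer and Wigderson [11]. Its asymmetry between the players was observed by Grigni and Sipser [7]. We give a proof with the parameters that we need.

**Lemma 4.** *In a deterministic protocol for the path game in which Bob always sends at most $w^{1/5}$ bits, Alice sends $\Omega(\log^2w)$ bits on some input.*

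*Proof.* Put $k=\lceil w^{1/8}\rceil$. We first prove a claim.

*Let $Z$ be a set of colorings of $h\le L$ layers, of density at least $2^{-w^{1/4}}$. Choose $k$ independent uniform paths through these layers. With probability $1-o(1)$, some member of $Z$ gives color $1$ to all their vertices.*

Let $F$ be the fraction of $Z$ that does so. Let $c,c'$ be independent uniform members of $Z$, and write $c_j$ for the set of vertices that $c$ colors $1$ in layer $j$. Then
$$\mathbf E F=\mathbf E\prod_j\Big(\frac{|c_j|}w\Big)^k,\qquad \mathbf E F^2=\mathbf E\prod_j\Big(\frac{|c_j\cap c'_j|}w\Big)^k.$$
Put $\theta=w^{-1/3}$. Consider the event that some $|c_j|<(1/2-\theta)w$, and the event that some $|c_j\cap c_j'|>(1/4+\theta)w$. By Hoeffding's inequality and the density of $Z$, each has probability at most
$$\kappa=4^{w^{1/4}}h\,e^{-2w^{1/3}}.$$
Hence
$$\mathbf EF\ge(1-\kappa)(1/2-\theta)^{hk},\qquad \mathbf EF^2\le(1/4+\theta)^{hk}+\kappa.$$
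Since $hk\le w^{1/4}$, both $\theta hk$ and $\kappa4^{hk}$ tend to zero. So $\Pr(F>0)\ge(\mathbf EF)^2/\mathbf EF^2=1-o(1)$, which proves the claim.

We now walk down the protocol tree. We maintain a *window* of consecutive layers, a set $A$ of paths through the window, and a set $Q$ of colorings of the window. Let $\alpha$ and $\beta$ be their densities. Each member of $A$ or $Q$ has a fixed completion to a full input. We require two things of every pair of completed inputs:

- the pair reaches the current node;
- the path has color $0$ before the window and color $1$ after it.

Initially the window has all $L$ layers and $\alpha=\beta=1$. There are two kinds of step.

*Advancing.* When a player sends a bit, keep the larger of the two parts into which the bit divides that player's set. Its density falls by a factor of at most two. The current node cannot be a leaf while $\alpha>1/w$. Indeed, Bob's answer at a leaf has an endpoint in the window, and that vertex would lie on every path of $A$.

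*Halving.* Suppose that $\alpha\ge w^{-1/10}$ and $\beta/2\ge2^{-w^{1/4}}$. Divide the window into two halves. Call a path through one half *heavy* if at least a fraction $\alpha/4$ of the paths through the other half extend it to a member of $A$. The members of $A$ with both halves heavy have density at least $\alpha/2$. So in one of the halves the heavy paths have density at least $\sqrt{\alpha/2}$. Suppose it is the first half. The other case is symmetric, with the colors exchanged.

Call a coloring of the first half *heavy* if its extensions in $Q$ have density at least $\beta/2$. The heavy colorings have density at least $\beta/2$.

Choose $k$ random paths through the second half. A given heavy path is extended to a member of $A$ by one of them with probability at least $1-(1-\alpha/4)^k=1-o(1)$. By the claim, with probability $1-o(1)$ a given heavy coloring has an extension in $Q$ that is $1$ on all of them. So some choice serves at least half of the heavy paths and half of the heavy colorings.

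Keep these, and use the extensions just found to define their completions. The first half becomes the new window, and both requirements still hold. The new densities are at least $\sqrt{\alpha/8}$ and $\beta/4$.

We now perform $\lg L$ phases, each beginning with $\alpha\ge w^{-1/20}/3$. In a phase we advance until Alice has sent $\lfloor(\lg w)/20\rfloor-2$ more bits. During this time $\alpha\ge w^{-1/10}$, so no leaf is reached. We then halve the window, which restores $\alpha\ge w^{-1/20}/3$. Throughout we have $\beta\ge2^{-w^{1/5}}L^{-2}$, so the condition on $\beta$ is met. At the end Alice has sent $\Omega(\log^2w)$ bits. ∎

*Proof of theorem 4.* Put $w=\lfloor n^{9/10}\rfloor$. Place the layers in consecutive blocks between the vertices $1$ and $n$, and give all unused vertices color $0$. Bob's set $B$ consists of the edges that lead from color $0$ to color $1$. Every path from $1$ to $n$ meets $B$. So theorem 1 gives a deterministic protocol for the path game.

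We may assume that $N\le n^{\lg n}$. Then Bob sends $O(n^{1/6}\log^2n)$ bits, which is less than $w^{1/5}$ for large $n$. Alice sends at most $\lceil\lg(N+1)\rceil$ bits. By lemma 4, $\lg N=\Omega(\log^2n)$. ∎

## 4. The Proofs of the Upper Bounds

The upper bounds use a standard property of series-parallel orders.

**Lemma 5.** *Suppose a polytope is built from single points by an expression with $s$ leaves, using the operations $P+P'$ and $\operatorname{conv}(P\cup P')$. Then it has a two-variable formulation with at most $s+1$ variables.*

*Proof.* We build a directed graph with two terminals. A leaf is an edge $e$ carrying its point $p_e$. A sum is a parallel connection, and a convex hull is a series connection. The graph has $s$ edges and at most $s+1$ nodes.

Give each node a variable, impose $y_u\le y_v$ on each edge $e=(u,v)$, and put
$$\pi(y)=\sum_{e=(u,v)}(y_v-y_u)\,p_e.$$
If the terminals are given values $a\le b$, the image is $(b-a)$ times the polytope. This follows by induction. It is immediate for a leaf and for a parallel connection. For a series connection the middle terminal takes any value $c\in[a,b]$, and
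$$\bigcup_{a\le c\le b}\big((c-a)P+(b-c)P'\big)=(b-a)\operatorname{conv}(P\cup P').$$
Finally, fix the terminals at $0$ and $1$. ∎

A polytope defined by $m$ inequalities has at most $2^m$ vertices. So $2^{O(n)}$ variables suffice in theorem 3.

For assignments, take the convex hull over all choices of the columns used by the first $\lfloor n/2\rfloor$ rows. Each choice gives a sum of two smaller assignment polytopes. The number of leaves satisfies
$$s(n)\le2^n\big(s(\lfloor n/2\rfloor)+s(\lceil n/2\rceil)\big),$$
so $2^{O(n)}$ variables suffice here too.

For paths we double the length at each step, as Nelson's algorithm does with chains. Let $P^k_{ij}$ be the convex hull of the paths from $i$ to $j$ with at most $2^k$ edges. Each $P^0_{ij}$ is a single point, with $P^0_{ii}=\{0\}$, and
$$P^{k+1}_{ij}=\operatorname{conv}\bigcup_{i\le l\le j}\big(P^k_{il}+P^k_{lj}\big).$$
This gives an expression with at most $(2n)^{\lceil\lg n\rceil}$ leaves. Together with theorem 4, it shows that the least number of variables for the path polytope is $n^{\Theta(\log n)}$.

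Lemma 5 also gives a converse to theorem 1. Let $f$ be a nonconstant monotone Boolean function of $m$ variables. Its *covering problem* is to minimize a nonnegative linear cost over $f^{-1}(1)$. Let $D(f)$ be the least depth of a circuit for $f$ made of two-input AND and OR gates. Let $\mu(f)$ be the infimum of $\lg(Nm\rho)$ over all two-variable formulations with $N$ variables that approximate $f^{-1}(1)$ within the factor $\rho$.

**Theorem 5.** *For every such $f$,*
$$D(f)=O(\mu(f)^2)\qquad\text{and}\qquad \mu(f)\le2D(f)+2\lg m+2.$$

*Proof.* Give Alice an $x$ with $f(x)=1$ and Bob an $x'$ with $f(x')=0$. By the theorem of Karchmer and Wigderson [11], $D(f)$ is the number of bits they must exchange deterministically to agree on an $i$ with $x_i=1$ and $x_i'=0$. Let $B$ be the set of zeros of $x'$. By monotonicity, $B$ meets the support of every $x\in f^{-1}(1)$. Theorem 1, followed by Bob's announcement of $i$, solves the problem with $O(\log^2(Nm\rho))$ bits. This proves the first bound.

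For the second, take a monotone formula for $f$ with $s\le2^{D(f)}$ leaves. Replace each variable by the corresponding unit vector, each AND by a sum, and each OR by a convex hull. The resulting polytope $P$ is the convex hull of a set $W$ of nonnegative integer vectors with entries at most $s$. By induction on the formula, $f(x)=1$ exactly when the support of $x$ contains the support of some member of $W$.

Hence $P/s+\mathbb R^m_{\ge0}$ contains $f^{-1}(1)$. Under any nonnegative cost, each of its points costs at least $1/s$ times the optimum. By lemma 5 it has a two-variable formulation with $N\le s+1+m\le3sm$ variables. Taking $\rho=s$ gives the bound. ∎

Neither relation can be improved in general. For the function "$x$ contains a path from $1$ to $n$", both $D$ and $\mu$ are $\Theta(\log^2n)$, by lemma 4, theorem 4 and the doubling construction.

The dual function, "$x$ meets every path from $1$ to $n$", has the same depth. Its covering problem is the minimum cut problem. By the max-flow min-cut theorem, it is approximated within the factor $1$ by the system
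$$y_1=0,\qquad y_n=1,\qquad y_i\le w_{ij},\qquad y_j\le w_{ij}\qquad(i<j)$$
under the map $z_{ij}=w_{ij}-y_i$. So for this function $\mu=O(\log n)=O(\sqrt D)$. Minimum cuts can thus be formulated with $O(n^2)$ two-variable constraints, while shortest paths in the same graph need $n^{\Theta(\log n)}$ variables.
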